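\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{The invariance principle in sharing the revenues from broadcasting sports leagues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which changes in the sharing of broadcasting revenues leave the allocation of talent in a sports league unchanged. There are $n\geq 3$ profit-maximizing teams, which take the wage and their rivals' talent as given. The audience of a game is positive and depends on the talent of the two teams playing it. Rules treat equals equally, but need not be additive. Two continuous rules that reward own audiences have the same equilibria in all leagues if and only if they differ by a \textit{bystander levy}: a fixed fraction, possibly negative, of each game's revenue goes to the teams that do not play it. For a smooth increasing status quo and locally Lipschitz reforms, concave leagues already force this conclusion if $n\leq 4$, or if the marginal split between two teams depends on the venue at a single audience matrix. In all other cases they leave fewer than $n/2$ free parameters. Starting from an increasing linear rule, each smooth increasing reform that creates a new equilibrium in some concave league worsens competitive balance in some concave league. Finally, with no regularity assumption, we find all the rules under which the talent market maximizes revenue in each concave league. They are generated by increasing concave polynomials of degree below $n/2$. If audiences are unbounded they are linear, which yields characterizations of the $EC$, $UC$ and $UE$ rules without additivity.
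\end{abstract}

\newpage

\section{Introduction}

Most major sports leagues sell their television rights jointly and distribute the proceeds by formula. The formula determines how rich each team is. It also determines how much a team gains from signing a better player, and hence where players end up. Reforms of the formula are often defended on this second ground, as a way to make the competition more even.

Whether they achieve that is one of the oldest questions in the economics of sport. The \textit{invariance principle}, which goes back to Rottenberg (1956), holds that talent goes to the same teams whatever the league's institutions. Fort and Quirk (1995) obtain it for gate sharing when each team expects its signings to be taken from its rivals. Szymanski and K\'{e}senne (2004) show, in a two-team model, that gate sharing worsens competitive balance when each team takes its rival's talent as given. Other objectives, technologies and trading mechanisms lead to a variety of conclusions (e.g., K\'{e}senne, 2000; Dietl et al., 2011; Runkel, 2011; Burguet and S\'{a}kovics, 2019). This literature takes a specific scheme and computes its effect. We ask the converse question, which, as far as we know, has not been answered: among all sharing rules, which reforms satisfy the principle?

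The \textit{broadcasting problem} of Berganti\~{n}os and Moreno-Ternero (2020a) provides the setting to ask it. There, a rule is any budget-balanced function of the matrix of audiences of a double round-robin tournament. Berganti\~{n}os and Moreno-Ternero (2023) combine \textit{anonymity} with \textit{additivity} and obtain rules that may treat the host and the visitor of a game differently. Their audiences are exogenous, and all their characterizations rely on additivity, a reliance that their survey (2026) lists as a caveat of the axiomatic approach.

In this paper, audiences depend on talent, which $n\geq 3$ teams hire in a competitive market. Teams maximize profits, taking the wage and the talent of the others as given. We dispense with additivity and keep only \textit{weak equal treatment of equals}, the mildest impartiality axiom in Berganti\~{n}os and Moreno-Ternero (2023). Under these assumptions we obtain three groups of results.

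The first group identifies the neutral reforms. They are built from a rule that appears in that paper only as a counterexample, to show that some axioms are independent. It divides the revenue of each game among the teams that do \textit{not} play it, and we call it the \textit{bystander rule}. A \textit{bystander levy} allocates a fixed fraction of the revenue with this rule, and the rest with the status quo. We show that two continuous rules that reward own audiences induce the same allocations of talent in all leagues if and only if they differ by such a levy (Theorem 1).

One might expect many more neutral reforms if only well-behaved, concave leagues are considered. We show that, for a smooth increasing status quo, the locally Lipschitz neutral reforms then have fewer than $n/2$ parameters. Moreover, they are just the levies if $n\leq 4$, or if there is one audience matrix at which the marginal split between two teams depends on who hosts (Theorem 2). For a linear status quo with different non-negative shares for host and visitor, leagues in which audiences depend only on winning probabilities suffice to single out the levies among these reforms (Theorem 3). Thus, neither gate sharing nor pool sharing is a neutral reform of individual selling, but a neutral way to redistribute does exist. It cannot be seen in two-team models, which have no bystanders.

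The second result concerns the remaining reforms. Start from a linear rule with non-negative shares for host and visitor, not both zero. Each smooth increasing reform either creates no new equilibrium in any concave league, or makes talent more concentrated in one such league and less concentrated in another (Theorem 4). This is so even among leagues in which the more popular teams are the stronger ones. Hence, none of these reforms, however progressive, can be guaranteed to improve competitive balance.

The third group concerns efficiency. Without assuming continuity or monotonicity of the rule, we characterize the rules under which the market supports the revenue-maximizing allocation in each concave league (Theorem 5). Each of them is generated by an increasing concave polynomial of degree below $n/2$. When audiences have no a priori bound the polynomial is linear, so additivity follows from efficiency. In that case we obtain the $EC$, $UC$ and $UE$ rules of Berganti\~{n}os and Moreno-Ternero (2021, 2022) without assuming it. Earlier characterizations without additivity (Berganti\~{n}os and Moreno-Ternero, 2020b) postulate instead how extra viewers are to be shared.

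Our paper is also related to the theory of incentives in teams. Holmstr\"{o}m (1982) shows that budget balance is incompatible with efficient effort when there is a single output. Battaglini (2006) shows that enough outputs restore efficiency, with contracts tailored to the technology. Dai and Toikka (2022) and Juarez et al. (2020) study, as we do, rules that must work for unknown technologies. The latter paper, which is the closest, characterizes the mechanisms leading agents to divide their own time efficiently among joint projects. In our model the input is traded between agents, so marginal rewards must also be equalized across them. Some of our tools come from mechanism design. That payments depending only on others do not affect incentives is the idea of Groves (1973). Testing budget balance with mixed derivatives or differences goes back at least to Laffont and Maskin (1980) and Walker (1980), and it leads to polynomials of bounded degree in Moulin (2010). The induction in Lemma 1 is in the style of Young (1985).

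We proceed as follows. Section 2 presents the model. Section 3 characterizes neutral reforms, and Section 4 deals with the other reforms. Section 5 characterizes efficient rules. Section 6 concludes.

\section{The model}

Let $N=\{1,\dots ,n\}$, with $n\geq 3$, be the set of teams. A \textit{game} is an ordered pair $e=(i,j)$ of different teams, where $i$ is the host. Let $E$ be the set of games and $E_{i}$ the set of games that $i$ plays, home or away. Let
\[
\rho =\lceil n/2\rceil \geq 2 .
\]
This is the smallest number of games in which all teams can appear. We fix games $e^{1},\dots ,e^{\rho }$ such that each team plays at least one of them.

Audiences lie in $J=(0,K)$, where $K\in (0,\infty ]$ is fixed. The case $K=\infty $ is the usual model, except that null audiences are excluded. A \textit{problem} is a matrix $A=(a_{e})_{e\in E}\in \mathcal{P}=J^{E}$. Each viewer yields one unit of revenue. We write
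\[
||A||=\sum_{e\in E}a_{e},\qquad \alpha _{i}(A)=\sum_{e\in E_{i}}a_{e},\qquad A_{-i}=(a_{e})_{e\notin E_{i}}.
\]
The unit vector of game $e$ is $\mathbf{1}^{e}$, and $\partial _{e}$ is the derivative with respect to $a_{e}$. A \textit{direction for $i$} is a vector in $\mathbb{R}^{E}$ that is positive on $E_{i}$ and zero elsewhere.

\subsection{Rules}

A \textbf{rule} is a function $R:\mathcal{P}\rightarrow \mathbb{R}^{N}$ such that $\sum_{i\in N}R_{i}(A)=||A||$ for each $A\in \mathcal{P}$. The next one is the rule $R^{7}$ in Remark 3 of Berganti\~{n}os and Moreno-Ternero (2023).

\medskip \noindent \textbf{Bystander rule}, $B$: for each $A\in \mathcal{P}$ and each $i\in N$,
\[
B_{i}(A)=\frac{||A||-\alpha _{i}(A)}{n-2}.
\]

Note that $B_{i}(A)$ depends only on $A_{-i}$. We say that $R$ is a \textbf{bystander levy} on a rule $Q$ if there is a constant $\mu >0$ such that
\[
R=\mu Q+(1-\mu )B.
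\]
If $\mu >1$ the levy is negative, and bystanders subsidize each game.

\medskip \noindent \textbf{Linear rules}, $L^{xy}$: for each $x,y\in \mathbb{R}$, each $A\in \mathcal{P}$ and each $i\in N$,
\[
L_{i}^{xy}(A)=x\sum_{j\neq i}a_{ij}+y\sum_{j\neq i}a_{ji}+(1-x-y)B_{i}(A).
\]

These are the \textit{general rules} in that paper, parametrized by the shares of the host and the visitor. We call $L^{xy}$ \textit{proper} if $x,y\geq 0$ and $x+y>0$. The split rules and the three extended families characterized there are proper. A bystander levy turns $(x,y)$ into $(\mu x,\mu y)$.

\textit{Individual selling} corresponds to $(x,y)=(1,0)$, and \textit{gate sharing} to $x+y=1$ with $0<y<1$. \textit{Pool sharing} is a mixture of individual selling and equal division. We write $L^{x}$ for $L^{xx}$. The \textit{uniform rule}, the \textit{equal-split rule} and \textit{concede-and-divide} are, respectively, $U=L^{1/n}$, $ES=L^{1/2}$ and $CD=L^{1}$. The \textit{$UE$ rules}, \textit{$EC$ rules} and \textit{$UC$ rules} are the rules $L^{x}$ with $x$ in $[\frac{1}{n},\frac{1}{2}]$, $[\frac{1}{2},1]$ and $[\frac{1}{n},1]$, respectively.

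\subsection{The market for talent}

A \textit{league} consists of a supply of talent $T>0$ and, for each game $(i,j)$, a function $a_{ij}:[0,T]^{2}\rightarrow J$. If teams hire $t\in [0,T]^{N}$, the resulting problem is $A(t)=(a_{ij}(t_{i},t_{j}))_{(i,j)\in E}$ and the total revenue is $V(t)=||A(t)||$. Under rule $R$ and wage $w$, the profit of team $i$ is
\begin{equation}
R_{i}(A(t))-wt_{i}.  \label{profit}
\end{equation}
An \textit{allocation} is a profile $t$ with $\sum_{i}t_{i}=T$. It is an \textbf{$R$-equilibrium} if there is $w>0$ such that each $t_{i}$ maximizes (\ref{profit}) on $[0,T]$, given the talent of the other teams.

We consider three classes of leagues.

\begin{itemize}
\item A league is \textit{monotone} if each $a_{ij}$ is continuous and non-decreasing.

\item A league is \textit{concave} if it is monotone, each $a_{ij}$ is concave and continuously differentiable, and $V$ is strictly concave with positive partial derivatives.

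\item A league is a \textit{contest league} if each $a_{ij}$ is a concave quadratic function of the winning probability $p_{ij}=t_{i}/(t_{i}+t_{j})$, where $p_{ij}=\frac{1}{2}$ if $t_{i}=t_{j}=0$.
\end{itemize}

We say that $R$ is a \textbf{neutral reform} of $Q$ in a class of leagues if, in each league of the class, each $Q$-equilibrium is an $R$-equilibrium. Levies are neutral without any assumption on the league.

\begin{proposition}
\label{levy} If $R$ is a bystander levy on $Q$, both rules have the same equilibria in each league.
\end{proposition}

\begin{proof}
The profit of $i$ under $R$ at wage $\mu w$ is $\mu $ times its profit under $Q$ at wage $w$, plus $(1-\mu )B_{i}(A(t))$. The last term does not depend on $t_{i}$.
\end{proof}

\begin{example}
\label{ex} Let $n=3$, $K=\infty $, $T=3$ and $f(z)=8z-z^{2}$. Let
\[
a_{12}=a_{13}=1+f(t_{1}),\qquad a_{23}=a_{32}=1+f(t_{2})+f(t_{3}),\qquad a_{21}=a_{31}=1.
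\]
This league is concave, and $V$ is maximized among allocations at $(1,1,1)$. Under $L^{xy}$, the marginal revenue is $2xf^{\prime }(t_{1})$ for team 1 and $(x+y)f^{\prime }(t_{j})$ for team $j=2,3$. The table compares individual selling with three ways of redistributing a quarter of the revenue of each game.
\[
\begin{tabular}{lccc}
Rule & $(x,y)$ & $t_{1}$ & $t_{2}=t_{3}$ \\ \hline
Individual selling & $(1,0)$ & $11/5$ & $2/5$ \\
Gate sharing & $(3/4,1/4)$ & $7/4$ & $5/8$ \\
Pool sharing & $(5/6,1/12)$ & $35/17$ & $8/17$ \\
Bystander levy & $(3/4,0)$ & $11/5$ & $2/5$
\end{tabular}
\]
The levy moves no talent, but changes revenues from $(27.52,8.08,8.08)$ to $(24.18,9.75,9.75)$.
\end{example}

\subsection{Axioms}

Our impartiality axiom is implied by anonymity, by equal treatment of equals and by symmetry (Berganti\~{n}os and Moreno-Ternero, 2023). All linear rules satisfy it.

\medskip \textbf{Weak equal treatment of equals} $(WETE)$: If $a_{ij}=a_{ji}$, and $a_{ik}=a_{jk}$ and $a_{ki}=a_{kj}$ for each $k\neq i,j$, then $R_{i}(A)=R_{j}(A)$.

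\medskip The next axiom requires that a team gain when all its games attract more viewers.

\medskip \textbf{Responsiveness}: If $A,A^{\prime }\in \mathcal{P}$ and $A^{\prime }-A$ is a direction for $i$, then $R_{i}(A^{\prime })>R_{i}(A)$.

\medskip In a concave league, exactly one allocation maximizes $V$. We call it \textit{efficient}.

\medskip \textbf{Market efficiency}: In each concave league, the efficient allocation is an $R$-equilibrium.

\medskip Four known axioms will be used in Corollary \ref{families}. \textit{Maximum aspirations}, \textit{weak upper bound} and \textit{non-negativity} require, respectively, $R_{i}(A)\leq \alpha _{i}(A)$, $R_{i}(A)\leq ||A||$ and $R_{i}(A)\geq 0$. \textit{Order preservation} requires $R_{i}(A)\geq R_{j}(A)$ whenever $a_{ik}\geq a_{jk}$ and $a_{ki}\geq a_{kj}$ for each $k\neq i,j$.

Finally, a rule $Q$ is \textbf{regular} if it is a proper linear rule, or if it is infinitely differentiable with $\partial _{e}Q_{i}>0$ for each $i\in N$ and each $e\in E_{i}$. A regular rule is \textbf{venue-sensitive} if, at some problem and for some pair of teams $i,j$,
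\[
(\partial _{ij}Q_{i})(\partial _{ji}Q_{j})\neq (\partial _{ji}Q_{i})(\partial _{ij}Q_{j}).
\]
That is, the proportion in which $i$ and $j$ gain from an extra viewer differs between their two games. A proper linear rule is venue-sensitive if and only if $x\neq y$.

\subsection{Two lemmas}

The first lemma says that an impartial rule is determined by the incentives it provides.

\begin{lemma}
\label{unique} Let $Q$ and $R$ be rules satisfying $WETE$. If $R_{i}(A)-Q_{i}(A)$ depends only on $A_{-i}$ for each $i\in N$, then $R=Q$.
\end{lemma}

\begin{proof}
Let $g=R-Q$, so that $\sum_{i}g_{i}=0$. Fix $c\in J$, and call a team \textit{plain} at $A$ if all its games have audience $c$. By $WETE$, $g_{i}(A)$ is the same for all plain teams. We show that $g(A)=0$ by downward induction on the number of plain teams. If all teams are plain, this is immediate.

Otherwise, let $i$ be any team that is not plain. Let $A^{\prime }$ be obtained by setting all audiences in $E_{i}$ equal to $c$. Then $A_{-i}^{\prime }=A_{-i}$, and $A^{\prime }$ has more plain teams than $A$. Thus, $g_{i}(A)=g_{i}(A^{\prime })=0$. The values for the plain teams, if any, are equal and add up to zero, so they vanish too.
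\end{proof}

The second lemma provides leagues with a prescribed equilibrium. Let $A\in \mathcal{P}$, let $\eta \in (0,\frac{1}{2})$, and let $\theta \in \mathbb{R}^{N}$ have positive entries adding up to one. For each $i$, let $d_{i}\in \mathbb{R}^{E}$ be a non-zero, non-negative vector that vanishes outside $E_{i}$. The associated \textit{test league} is
\begin{equation}
A(t)=A+T\sum_{i\in N}(u_{i}-\eta u_{i}^{2})d_{i},\qquad \text{where }u_{i}=\frac{t_{i}}{T}-\theta _{i}\in (-1,1).  \label{test}
\end{equation}
For small $T$, all audiences lie in $J$ and this is a concave league. At $t=T\theta $, the problem is $A$ and $\partial A(t)/\partial t_{i}=d_{i}$.

\begin{lemma}
\label{testlemma} Let $Q$ be regular and $\nabla Q_{i}(A)\cdot d_{i}=1$ for each $i\in N$. For small $T$, the allocation $T\theta $ is a $Q$-equilibrium of the test league, with wage $1$.
\end{lemma}

\begin{proof}
By Taylor's theorem, there is a constant $C$ such that, for all small $T$, the gain of $i$ from a deviation is
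\[
Q_{i}\left( A+T(u_{i}-\eta u_{i}^{2})d_{i}\right) -Q_{i}(A)-Tu_{i}\leq (CT^{2}-\eta T)u_{i}^{2}.
\]
This is non-positive if $CT\leq \eta $.
\end{proof}

\section{Characterizations of neutral reforms}

We begin with a converse of Proposition \ref{levy} that requires no differentiability.

\begin{theorem}
\label{general} Let $Q$ and $R$ be continuous rules satisfying $WETE$ and responsiveness. They have the same equilibria in each monotone league if and only if $R$ is a bystander levy on $Q$.
\end{theorem}

\begin{proof}
One implication is Proposition \ref{levy}. Conversely, fix $A\in \mathcal{P}$ and a direction $d_{i}$ for each team $i$. The functions
\[
q_{i}(\sigma )=Q_{i}(A+\sigma d_{i})-Q_{i}(A),\qquad r_{i}(\sigma )=R_{i}(A+\sigma d_{i})-R_{i}(A)
\]
are continuous and strictly increasing near $0$, and vanish at $0$. For small $T$,
\[
A(t)=A+\sum_{i\in N}q_{i}^{-1}(t_{i}-T/n)\,d_{i}
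\]
defines a monotone league. At the equal allocation and wage $1$, each team is indifferent under $Q$ among all its choices. That allocation is therefore a $Q$-equilibrium, and hence an $R$-equilibrium. So there is $w>0$ such that $r_{i}\leq wq_{i}$ near $0$, for each $i$.

Exchanging the roles of the rules, there is $w^{\prime }>0$ such that $q_{i}\leq w^{\prime }r_{i}$ near $0$. Thus, $r_{i}\leq wq_{i}\leq ww^{\prime }r_{i}$. As $r_{i}$ takes both signs, $ww^{\prime }=1$ and
\[
r_{i}=wq_{i}\quad \text{near }0,\text{ for each }i\in N.
\]
The number $w$ is determined by $A$ and any one of the directions. Changing the directions one at a time, we see that it depends only on $A$. We denote it by $\mu (A)$.

Now let $A^{\prime }\in \mathcal{P}$ be such that $A^{\prime }-A$ is a direction for $i$. Along the segment from $A$ to $A^{\prime }$, $Q_{i}$ is strictly increasing and $R_{i}$ is locally an affine function of $Q_{i}$, with slope $\mu $. Hence, $\mu $ and $R_{i}-\mu Q_{i}$ are constant on the segment. Any two problems with the same $A_{-i}$ are joined by such segments to a common larger problem, because $J$ is open. Therefore, $\mu $ and $R_{i}-\mu Q_{i}$ depend only on $A_{-i}$. As this holds for each $i$, $\mu $ is constant. By Lemma \ref{unique}, $R=\mu Q+(1-\mu )B$.
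\end{proof}

The leagues in this proof need not be concave, and neutrality was used in both directions. The next theorem restricts attention to concave leagues and uses only one direction. The factor $\mu $ may then vary with the problem. We show that budget balance leaves very little room for this.

\begin{theorem}
\label{concave} Let $Q$ be a regular rule satisfying $WETE$. Let $\mathcal{N}(Q)$ be the set of locally Lipschitz rules that satisfy $WETE$ and are neutral reforms of $Q$ in concave leagues.

$(1)$ $\mathcal{N}(Q)$ is contained in an affine space of dimension at most $\lceil n/2\rceil -1$.

$(2)$ If $Q$ is venue-sensitive or $n\leq 4$, then $\mathcal{N}(Q)$ is the set of bystander levies on $Q$.
\end{theorem}

\begin{proof}
By Proposition \ref{levy}, the levies belong to $\mathcal{N}(Q)$. The rest of the proof has three steps. We first show that a neutral reform multiplies all marginal rewards by a common factor. We then show that this factor is determined by $\rho -1$ numbers at one problem. Finally, we recover the rule from the factor.

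\medskip \textit{Step 1.} Let $R\in \mathcal{N}(Q)$. By Rademacher's theorem, $R$ is differentiable at almost every problem. Let $A$ be such a problem, and take directions $d_{i}$ with $\nabla Q_{i}(A)\cdot d_{i}=1$. By Lemma \ref{testlemma}, $T\theta $ is a $Q$-equilibrium of a test league, and hence an $R$-equilibrium. As it is interior, there is $w>0$ with $\nabla R_{i}(A)\cdot d_{i}=w$ for each $i$.

Changing the directions one at a time shows that $w$ depends only on $A$. We denote it by $\mu (A)$. Each direction for $i$ can be normalized as above, and these directions span $\mathbb{R}^{E_{i}}$. Thus, almost everywhere,
\begin{equation}
\partial _{e}R_{i}=\mu \,\partial _{e}Q_{i}\qquad \text{for each }i\in N\text{ and each }e\in E_{i}.  \label{prop}
\end{equation}
As $\sum_{e\in E_{i}}\partial _{e}Q_{i}>0$, equation (\ref{prop}) determines $\mu $ from $R$, and shows that $\mu $ is measurable and locally bounded.

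\medskip \textit{Step 2.} Let $W$ be the set of functions $\mu $, of any sign and up to null sets, for which some locally Lipschitz rule satisfies (\ref{prop}). If $R$ and $R^{\prime }$ correspond to $\mu $ and $\mu ^{\prime }$, then $B+\beta (R-B)+\beta ^{\prime }(R^{\prime }-B)$ corresponds to $\beta \mu +\beta ^{\prime }\mu ^{\prime }$. So $W$ is a vector space, and it contains the constants. We claim that $\dim W\leq \rho -1$, and that $W$ contains only the constants under the hypotheses of $(2)$.

Let $\mu \in W$ correspond to $R$. In this step, derivatives are taken in the sense of distributions. For $e,f\in E_{i}$, we have $\partial _{f}\partial _{e}R_{i}=\partial _{e}\partial _{f}R_{i}$. Substituting (\ref{prop}) and cancelling the second derivatives of $Q_{i}$,
\begin{equation}
(\partial _{e}Q_{i})\,\partial _{f}\mu =(\partial _{f}Q_{i})\,\partial _{e}\mu .  \label{cross}
\end{equation}
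Take $e=(i,j)$ and $f=(j,i)$, and write (\ref{cross}) for both teams. Eliminating $\partial _{ji}\mu $,
\begin{equation}
\left[ (\partial _{ij}Q_{i})(\partial _{ji}Q_{j})-(\partial _{ji}Q_{i})(\partial _{ij}Q_{j})\right] \partial _{ij}\mu =0.  \label{det}
\end{equation}
If $Q$ is a proper linear rule with $x\neq y$, the bracket equals $x^{2}-y^{2}\neq 0$ for each game. Then $\mu $ is constant and the claim holds. In all remaining cases, $\partial _{e}Q_{i}>0$ for each $i$ and each $e\in E_{i}$, which we now assume.

Let $X=\partial _{e^{1}}$. Each game is linked to $e^{1}$ by a chain of games in which consecutive games share a team. Applying (\ref{cross}) along a fixed chain,
\begin{equation}
\partial _{e}\mu =b_{e}\,X\mu \qquad \text{for each }e\in E,  \label{oneder}
\end{equation}
where $b_{e}$ is a positive smooth function that depends only on $Q$. As $X$ commutes with $\partial _{e}$, the Leibniz rule gives, for each $k\geq 0$,
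\begin{equation}
\partial _{e}X^{k}\mu =b_{e}\,X^{k+1}\mu +\sum_{l=1}^{k}\binom{k}{l-1}\left( X^{k-l+1}b_{e}\right) X^{l}\mu .  \label{higher}
\end{equation}

We now use budget balance. Apply $\partial _{e^{1}}\cdots \partial _{e^{\rho }}$ to $\sum_{i}R_{i}(A)=||A||$. The right side vanishes because $\rho \geq 2$. On the left side, for each team $i$, differentiate first with respect to a game $e^{k}$ that $i$ plays. By (\ref{prop}), this yields $\mu $ times a positive smooth function. By (\ref{higher}), each of the other $\rho -1$ derivatives raises the highest power of $X$ by one, and multiplies its coefficient by a positive function. So each team contributes a combination of $\mu ,X\mu ,\dots ,X^{\rho -1}\mu $ with smooth coefficients, the last of which is positive. Adding over teams and dividing by the last coefficient,
\begin{equation}
X^{\rho -1}\mu =\sum_{l=0}^{\rho -2}c_{l}\,X^{l}\mu ,  \label{ode}
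\end{equation}
where the functions $c_{l}$ are smooth and depend only on $Q$.

By (\ref{higher}) and (\ref{ode}), the vector $v=(\mu ,X\mu ,\dots ,X^{\rho -2}\mu )$ satisfies
\[
\partial _{e}v=C_{e}v\qquad \text{for each }e\in E,
\]
where the matrices $C_{e}$ are smooth and depend only on $Q$. It follows that $v$ is smooth. Indeed, $v$ belongs to the Sobolev space $H_{\mathrm{loc}}^{k}$ for $k=2-\rho $. Whenever $v\in H_{\mathrm{loc}}^{k}$, so do all its first derivatives, and hence $v\in H_{\mathrm{loc}}^{k+1}$.

Along each segment in the convex set $\mathcal{P}$, $v$ solves a linear ordinary differential equation. Thus, for any fixed $A\in \mathcal{P}$, the linear map $\mu \mapsto v(A)\in \mathbb{R}^{\rho -1}$ is injective on $W$. Therefore, $\dim W\leq \rho -1$.

If $n\leq 4$, then $\rho =2$ and $W$ contains only the constants. If $Q$ is venue-sensitive, the bracket in (\ref{det}) is non-zero for some $i,j$ on a neighborhood of some problem $A$. On that neighborhood $\partial _{ij}\mu =0$ and, by (\ref{oneder}), $X\mu =0$. Hence, $v(A)=(\mu (A),0,\dots ,0)$, which is also the vector associated with the constant function $\mu (A)$. By injectivity, $\mu $ is constant. This proves the claim.

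\medskip \textit{Step 3.} Let $R$ and $R^{\prime }$ be locally Lipschitz rules satisfying $WETE$ and (\ref{prop}), with the same $\mu $. The derivatives of $R_{i}-R_{i}^{\prime }$ with respect to the games in $E_{i}$ vanish almost everywhere. Being locally Lipschitz, this function depends only on $A_{-i}$. By Lemma \ref{unique}, $R=R^{\prime }$.

Thus, $R\mapsto \mu $ is an injective affine map into $W$, defined on the affine space of locally Lipschitz rules that satisfy $WETE$ and (\ref{prop}) for some $\mu $. By Step 1, that space contains $\mathcal{N}(Q)$, which proves $(1)$. Under the hypotheses of $(2)$, the factor of each $R\in \mathcal{N}(Q)$ is a positive constant $\mu $. The rule $\mu Q+(1-\mu )B$ has the same factor, so it equals $R$.
\end{proof}

Remark \ref{sharp} below shows that the bound in $(1)$ can be attained, and that the hypotheses of $(2)$ cannot be dropped.

The invariance principle is often discussed for leagues in which only relative strength matters. For linear rules that distinguish host from visitor, those leagues lead to the same answer.

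\begin{theorem}
\label{contest} Let $Q=L^{xy}$ be proper, with $x\neq y$. A locally Lipschitz rule satisfying $WETE$ is a neutral reform of $Q$ in contest leagues if and only if it is a bystander levy on $Q$.
\end{theorem}

\begin{proof}
Levies are neutral by Proposition \ref{levy}. Conversely, let $R$ be such a neutral reform. By Steps 2 and 3 in the previous proof, it suffices to prove (\ref{prop}), with $\mu (A)>0$, at each problem $A$ where $R$ is differentiable. Consider the following linear forms in $g\in \mathbb{R}^{E}$:
\[
q_{i}(g)=\sum_{j\neq i}(xg_{ij}-yg_{ji}),\qquad r_{i}(g)=\sum_{j\neq i}\left( \partial _{ij}R_{i}(A)g_{ij}-\partial _{ji}R_{i}(A)g_{ji}\right) .
\]
The set $\Gamma $ where all $q_{i}$ are positive is open. It is non-empty, as it contains the vector with all entries equal to $x-y$.

Given $g\in \Gamma $, let $t_{i}^{\ast }=q_{i}(g)$ and $T=\sum_{i}t_{i}^{\ast }$. Let $p_{e}^{\ast }\in (0,1)$ be the winning probabilities at $t^{\ast }$. For small $\varepsilon ,\eta >0$, consider the contest league in which the audience of game $e$ is
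\[
a_{e}+\varepsilon g_{e}\frac{p_{e}-p_{e}^{\ast }}{p_{e}^{\ast }(1-p_{e}^{\ast })}-\eta (p_{e}-p_{e}^{\ast })^{2}.
\]
We have $t_{i}\,\partial p_{ij}/\partial t_{i}=p_{ij}(1-p_{ij})$ and $p_{ji}=1-p_{ij}$. So the marginal revenue of $i$ at $t^{\ast }$ is $\varepsilon q_{i}(g)/t_{i}^{\ast }=\varepsilon $ under $Q$, and $\varepsilon r_{i}(g)/q_{i}(g)$ under $R$.

For $t_{j}=t_{j}^{\ast }$, the probability $p_{ij}$ is a smooth function of $t_{i}\in [0,T]$ whose derivative is bounded away from zero. Hence, under $Q$ and wage $\varepsilon $, the gain of $i$ from deviating to $t_{i}$ is at most $(C\varepsilon -c\eta )(t_{i}-t_{i}^{\ast })^{2}$, where $C,c>0$ do not depend on $\varepsilon $ or $\eta $. For $\varepsilon \leq c\eta /C$, the allocation $t^{\ast }$ is a $Q$-equilibrium, and thus an $R$-equilibrium. It follows that $r_{i}(g)/q_{i}(g)$ is positive and independent of $i$.

The polynomial identity $r_{i}q_{j}=r_{j}q_{i}$ holds on $\Gamma $, and hence everywhere. For $i\neq j$, the forms $q_{i}$ and $q_{j}$ are linearly independent, because each involves a game against a third team that the other does not. So $r_{i}$ vanishes on a dense subset of the kernel of $q_{i}$, and is therefore a multiple of $q_{i}$. The multiple is positive and the same for all teams. Comparing coefficients gives (\ref{prop}).
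\end{proof}

A levy on individual selling keeps $y=0$, whereas gate sharing and pool sharing make $y$ positive. So neither scheme is a neutral reform of individual selling, in concave leagues or in contest leagues.

\begin{remark}
\label{transfers} $WETE$ cannot be dropped for the reform in Theorems \ref{general}--\ref{contest}. Let $\tau \in \mathbb{R}^{N}$ be a non-zero vector whose entries add up to zero. Then $Q+\tau $ has the same equilibria as $Q$. It violates $WETE$, and so it is not a levy on $Q$.
\end{remark}

\section{Reforms that are not neutral}

A league might prefer a reform that does move talent, provided it moves it towards equality. We measure the concentration of an allocation by the Herfindahl index $H(t)=\sum_{i}(t_{i}/T)^{2}$.

We say that a reform from $Q$ to $R$ \textit{can worsen competitive balance} if there are a concave league with a unique $Q$-equilibrium $t$, an $R$-equilibrium $t^{\prime }$ of that league, and a numbering of the teams, such that:

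\begin{itemize}
\item $\alpha _{1}>\dots >\alpha _{n}$ at each talent profile;

\item $t_{1}>\dots >t_{n}$ and $t_{1}^{\prime }>\dots >t_{n}^{\prime }$;

\item $H(t^{\prime })>H(t)$.
\end{itemize}

It \textit{can improve competitive balance} if the same holds with $H(t^{\prime })<H(t)$. The first two conditions ensure that audiences reveal which teams are strong, so a failure of the reform is not due to targeting the wrong teams.

\begin{theorem}
\label{balance} Let $Q=L^{xy}$ be proper and let $R$ be regular. Exactly one of the following holds:

$(1)$ In each concave league, each $R$-equilibrium is a $Q$-equilibrium.

$(2)$ The reform from $Q$ to $R$ can both worsen and improve competitive balance.

If $R$ satisfies $WETE$, and $x\neq y$ or $n\leq 4$, then $(1)$ holds if and only if $R$ is a bystander levy on $Q$.
\end{theorem}

\begin{proof}
The two statements are incompatible, because in $(2)$ the allocation $t^{\prime }$ differs from the unique $Q$-equilibrium. We distinguish two cases.

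\medskip \textit{Case 1.} Equation (\ref{prop}) holds at each problem $A$, for some number $\mu (A)$.

As both rules are regular, $\mu $ is positive and continuous. Let $t$ be an $R$-equilibrium of a concave league, with wage $w$. By (\ref{prop}), each team satisfies its first-order condition under $Q$ at wage $w/\mu (A(t))$. Profits under $Q$ are concave in own talent, so $t$ is a $Q$-equilibrium and $(1)$ holds. Under the additional hypotheses, Steps 2 and 3 in the proof of Theorem \ref{concave} show that $R$ is a levy. Conversely, levies satisfy $(1)$ by Proposition \ref{levy}.

\medskip \textit{Case 2.} At some problem $A$, equation (\ref{prop}) holds for no number $\mu (A)$.

We prove $(2)$. The set of such problems is open, so we can choose $A$ and number the teams so that $\alpha _{1}(A)>\dots >\alpha _{n}(A)$. There are directions $d_{i}$, with $\nabla R_{i}(A)\cdot d_{i}=1$, such that the positive numbers $m_{i}=\nabla Q_{i}\cdot d_{i}$ are not all equal. Otherwise, the argument of Step 1 in the proof of Theorem \ref{concave} would give (\ref{prop}) at $A$.

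We first choose the two allocations. As $n\geq 3$, there is a positive, strictly decreasing vector $\theta $, with entries adding up to one, such that $(1,\dots ,1)$, $m$ and $\theta $ are linearly independent. So there is $\delta \in \mathbb{R}^{N}$, with no zero entries, such that
\[
\sum_{i\in N}\delta _{i}=0,\qquad m\cdot \delta >0,\qquad \theta \cdot \delta <0.
\]
Scaling $\delta $ down, we may assume that $\theta +\delta $ is positive and strictly decreasing, and that $\sum_{i}(\theta _{i}+\delta _{i})^{2}<\sum_{i}\theta _{i}^{2}$. We shall build a league with $t^{\prime }=T\theta $ and $t=T(\theta +\delta )$.

Choose $\eta \in (0,\frac{1}{2})$ so small that the positive numbers $\widetilde{m}_{i}=m_{i}(1-2\eta \delta _{i})$ satisfy $\widetilde{m}\cdot \delta >0$. Choose $w>\max_{i}\widetilde{m}_{i}$, and let $c_{i}=w-\widetilde{m}_{i}>0$. Define
\[
S^{+}=\sum_{i:\delta _{i}>0}c_{i}\delta _{i},\qquad S^{-}=\sum_{j:\delta _{j}<0}c_{j}|\delta _{j}|.
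\]
Then $S^{+}-S^{-}=-\widetilde{m}\cdot \delta $, and hence $0<S^{+}<S^{-}$. For each pair $(i,j)$ with $\delta _{i}>0>\delta _{j}$, let
\[
z_{ij}(u)=c_{i}c_{j}\left( \frac{|\delta _{j}|}{S^{-}}u_{i}+\frac{\delta _{i}}{S^{+}}u_{j}\right) .
\]
The sum of these linear forms is $\sum_{k}c_{k}u_{k}$. Besides,
\[
z_{ij}(\delta )=c_{i}c_{j}\delta _{i}|\delta _{j}|\left( \frac{1}{S^{-}}-\frac{1}{S^{+}}\right) <0.
\]
Therefore, the function
\[
\psi _{ij}(u)=\frac{\left( \min \{z_{ij}(u),0\}\right) ^{2}}{2z_{ij}(\delta )}
\]
is non-positive, non-decreasing, concave and continuously differentiable. It depends only on $u_{i}$ and $u_{j}$, it vanishes at $u=0$, and its gradient at $u=\delta $ is that of $z_{ij}$.

Take the test league (\ref{test}) and, for each such pair, add $T\psi _{ij}(u)/(x+y)$ to the audiences of both games between $i$ and $j$. For small $T$, the result is a concave league with $\alpha _{1}>\dots >\alpha _{n}$ at each profile.

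The allocation $T\theta $ is an $R$-equilibrium of this league. Indeed, it is an $R$-equilibrium of the test league, by Lemma \ref{testlemma}. The added terms vanish at $T\theta $. After a deviation by one team they can only lower the audiences of its own games, which does not raise its award.

Under $Q$, the marginal revenue of team $k$ is $\partial \Phi /\partial u_{k}$, where
\[
\Phi (u)=\sum_{i\in N}m_{i}(u_{i}-\eta u_{i}^{2})+\sum_{(i,j):\,\delta _{i}>0>\delta _{j}}\psi _{ij}(u).
\]
The function $\Phi $ is strictly concave, and its partial derivatives at $\delta $ are $\widetilde{m}_{k}+c_{k}=w$. So $T(\theta +\delta )$ is a $Q$-equilibrium. It is the only one, since adding the teams' first-order conditions shows that each $Q$-equilibrium maximizes $\Phi $ among allocations. Thus, the reform can worsen competitive balance.

Choosing $\delta $ with $\theta \cdot \delta >0$ instead reverses the comparison of the indices, and leaves the construction unchanged. Thus, the reform can also improve competitive balance.
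\end{proof}

\section{Characterizations of efficient rules}

We now ask which rules lead the market to maximize the revenue of the league. The answer involves a new family of rules. For a list $g=(g_{1},\dots ,g_{k})$ of games, possibly with repetitions, let $\nu (g)$ be the number of teams that play none of them. If $k<n/2$, then $\nu (g)\geq 1$.

\medskip \noindent \textbf{Polynomial rules}, $P^{M}$: for each polynomial $M(s)=\sum_{k=1}^{\rho -1}\gamma _{k}s^{k}$, each $A\in \mathcal{P}$ and each $i\in N$,
\[
P_{i}^{M}(A)=M(||A||)+B_{i}(A)-\sum_{k=1}^{\rho -1}\gamma _{k}\sum_{g\in (E\setminus E_{i})^{k}}\frac{n}{\nu (g)}\,a_{g_{1}}\cdots a_{g_{k}}.
\]

Each list $g\in E^{k}$ appears in the awards of exactly $\nu (g)\geq 1$ teams. So the last terms add up, over teams, to $nM(||A||)$, and $P^{M}$ is a rule. It is anonymous, and $P_{i}^{M}(A)-M(||A||)$ depends only on $A_{-i}$. If $M(s)=xs$, then $P^{M}=L^{x}$.

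The next theorem imposes no continuity, monotonicity or measurability on the rule.

\begin{theorem}
\label{efficient} A rule satisfies $WETE$ and market efficiency if and only if it is a polynomial rule $P^{M}$ such that $M^{\prime }>0$ and $M^{\prime \prime }\leq 0$ on $S=(0,n(n-1)K)$. If $K=\infty $ or $n\leq 4$, these are precisely the rules $L^{x}$ with $x>0$.
\end{theorem}

\begin{proof}
Let $M$ be as in the statement, and let $t^{\ast }$ be the efficient allocation of a concave league. There is $\lambda >0$ such that $\partial V/\partial t_{i}\leq \lambda $ at $t^{\ast }$, with equality if $t_{i}^{\ast }>0$. Under $P^{M}$, the profit of $i$ is $M(V(t))-wt_{i}$ plus a term that does not depend on $t_{i}$. This is concave in $t_{i}$. At the wage $w=\lambda M^{\prime }(V(t^{\ast }))>0$ all first-order conditions hold, so $t^{\ast }$ is an equilibrium.

Conversely, let $R$ satisfy both axioms.

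\medskip \textit{Step 1. Each award is concave in each own audience.}

Fix $A\in \mathcal{P}$ and a game $e_{i}\in E_{i}$ for each team $i$. Consider the test league with $d_{i}=\mathbf{1}^{e_{i}}$ and $\theta _{i}=1/n$. Its audiences are within $3T$ of those in $A$. So a single $T$ works for all $\eta \in (0,\frac{1}{2})$ and all problems near $A$. At $T\theta $, all partial derivatives of $V$ equal $1$, and hence this allocation is efficient. Thus, there is $w_{\eta }>0$ such that, for each $i$,
\begin{equation}
R_{i}\left( A+T(u-\eta u^{2})\mathbf{1}^{e_{i}}\right) -R_{i}(A)\leq w_{\eta }Tu\qquad \text{whenever }|u|\leq 1/n.  \label{support}
\end{equation}

For $|\sigma |\leq T/(2n)$, the equation $T(u-\eta u^{2})=\sigma $ has a solution with $|u|\leq 1/n$, and $Tu\rightarrow \sigma $ as $\eta \rightarrow 0$. Using a negative $\sigma $ in (\ref{support}) shows that $w_{\eta }$ stays bounded as $\eta \rightarrow 0$. Let $w$ be a limit point. Then, for each $i$,
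\[
R_{i}(A+\sigma \mathbf{1}^{e_{i}})\leq R_{i}(A)+w\sigma \qquad \text{whenever }|\sigma |\leq T/(2n).
\]

The radius $T/(2n)$ is locally uniform in $A$. So, as a function of one audience $a_{e}$ with $e\in E_{i}$, $R_{i}$ has a supporting line at each point of any short enough interval around a given value. It is therefore locally concave, and hence concave. Let $I_{i}(A,e)$ be the interval of its supergradients at $A$. As $w$ is common to all teams,
\begin{equation}
I_{i}(A,e)\cap I_{j}(A,f)\neq \emptyset \qquad \text{whenever }i\neq j,\ e\in E_{i},\ f\in E_{j}.  \label{meet}
\end{equation}

\medskip \textit{Step 2. Each award depends on own audiences only through their sum.}

Let $f$ be a game between $i$ and $j$. As functions of $a_{f}$, both $R_{i}$ and $R_{j}$ are concave. Outside a countable set both are differentiable and, by (\ref{meet}), have the same derivative. So they differ by a constant, and
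\begin{equation}
I_{i}(A,f)=I_{j}(A,f)\qquad \text{for each }A\in \mathcal{P}.  \label{shared}
\end{equation}
By (\ref{meet}) and (\ref{shared}), $I_{i}(A,e)$ and $I_{i}(A,f)$ intersect for all $e,f\in E_{i}$.

Fix $A_{-i}$ and regard $R_{i}$ as a function on $J^{E_{i}}$. A real function on an open box that is concave in each variable separately is locally Lipschitz (Dacorogna, 2008, Theorem 2.31). Wherever our function is differentiable, the intervals $I_{i}(A,e)$ are singletons, so all its partial derivatives coincide. Hence, its derivative along any vector with zero sum vanishes almost everywhere. It is therefore constant on each convex set on which $\alpha _{i}$ is constant. That is,
\[
R_{i}(A)=\varphi _{i}(||A||,A_{-i}),
\]
where $\varphi _{i}(\cdot ,A_{-i})$ is defined on an open interval and is concave, by Step 1.

\medskip \textit{Step 3. The marginal reward depends only on the total audience.}

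Let $\mu (A)$ be the right derivative of $\varphi _{i}(\cdot ,A_{-i})$ at $||A||$. It equals $\min I_{i}(A,e)$ for each $e\in E_{i}$. Any two teams play each other, so it does not depend on $i$, by (\ref{shared}). Consequently, $\mu $ does not change when viewers are moved between two games that share a team.

Two nearby problems with the same total audience are connected by finitely many small moves of this kind. Thus, $\mu $ is locally constant, and hence constant, on each convex set $\{A\in \mathcal{P}:||A||=s\}$. We write $\mu (s)$ for its value there. Near each $s\in S$, this function is the right derivative of a concave function. So it is non-increasing on $S$, and it is the right derivative of a concave function $M$ on $S$. As $\varphi _{i}(\cdot ,A_{-i})$ and $M$ have the same right derivative, there are functions $h_{i}$ such that
\[
R_{i}(A)=M(||A||)-h_{i}(A_{-i}).
\]

\medskip \textit{Step 4. $M$ is a polynomial.}

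By budget balance,
\[
nM(||A||)-||A||=\sum_{i\in N}h_{i}(A_{-i}).
\]
Take successive differences, with step $\varepsilon $, in the audiences of $e^{1},\dots ,e^{\rho }$. Each $h_{i}$ is annihilated, because it does not depend on one of these audiences. So is $||A||$, because $\rho \geq 2$. Hence,
\[
\sum_{k=0}^{\rho }(-1)^{\rho -k}\binom{\rho }{k}M(s+k\varepsilon )=0
\]
for all small $\varepsilon >0$, locally uniformly in $s\in S$. Dividing by $\varepsilon ^{\rho }$ and letting $\varepsilon \rightarrow 0$, the distributional derivative of $M$ of order $\rho $ vanishes. As $M$ is continuous, it is a polynomial of degree at most $\rho -1$. We absorb its constant term into the functions $h_{i}$.

By Lemma \ref{unique}, $R=P^{M}$. We have already seen that $M$ is concave on $S$. Differentiating (\ref{support}) at $u=0$ gives $M^{\prime }(||A||)=w_{\eta }>0$.

Finally, if $n\leq 4$, then $\rho -1=1$. If $K=\infty $, then $M^{\prime }$ is a polynomial that is positive and non-increasing on $(0,\infty )$, and so it is constant. In both cases, $M(s)=xs$ with $x>0$.
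\end{proof}

In general, $WETE$ is weaker than anonymity. Theorem \ref{efficient} shows that they are equivalent for market-efficient rules. It also shows that the linear rules with $x\neq y$, which anonymity allows and equal treatment of equals excludes, all fail market efficiency.

\begin{remark}
Neither axiom in Theorem \ref{efficient} is redundant. With $\tau $ as in Remark \ref{transfers}, $ES+\tau $ satisfies market efficiency but not $WETE$. Individual selling satisfies $WETE$ but not market efficiency, as Example \ref{ex} illustrates.
\end{remark}

\begin{remark}
\label{sharp} Let $K<\infty $. In a concave league, adding the teams' first-order conditions shows that the only $ES$-equilibrium is the efficient allocation. So $\mathcal{N}(ES)$ is the family in Theorem \ref{efficient}. If $n\geq 5$, the admissible polynomials include all those close enough to $s-\varepsilon s^{2}$, for small $\varepsilon >0$, and different polynomials give different rules. Thus, the bound in Theorem \ref{concave} is attained, and $\mathcal{N}(ES)$ contains rules that are not levies.
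\end{remark}

We can now obtain the known families with market efficiency in place of additivity.

\begin{corollary}
\label{families} Let $K=\infty $. A rule satisfies $WETE$, market efficiency and

$(1)$ maximum aspirations if and only if it is an $EC$ rule;

$(2)$ order preservation and weak upper bound if and only if it is a $UC$ rule;

$(3)$ order preservation and non-negativity if and only if it is a $UE$ rule;

$(4)$ maximum aspirations and non-negativity if and only if it is the equal-split rule.
\end{corollary}

\begin{proof}
By Theorem \ref{efficient}, it suffices to consider the rules $L^{x}$ with $x>0$. We have
\[
L_{i}^{x}(A)=x\alpha _{i}+\frac{1-2x}{n-2}\left( ||A||-\alpha _{i}\right) ,\qquad L_{i}^{x}(A)-L_{j}^{x}(A)=\frac{nx-1}{n-2}(\alpha _{i}-\alpha _{j}),
\]
and $\alpha _{i}/||A||$ takes all values in $(0,1)$. Hence, maximum aspirations is equivalent to $\frac{1}{2}\leq x\leq 1$, weak upper bound to $x\leq 1$, non-negativity to $x\leq \frac{1}{2}$, and order preservation to $x\geq \frac{1}{n}$.
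\end{proof}

Our last result concerns leagues that hire in a world market at a given wage, so that the total amount of talent must also be right. It holds for each $K$.

\begin{corollary}
Concede-and-divide is the only rule satisfying $WETE$ such that, for each concave league and each $w>0$, the maximizer of $V(t)-w\sum_{i}t_{i}$ on $[0,T]^{N}$ is a Nash equilibrium of the game with payoffs (\ref{profit}).
\end{corollary}

\begin{proof}
As $CD_{i}(A)-||A||$ depends only on $A_{-i}$, a deviation changes the deviating team's profit and the joint profit by the same amount. So $CD$ has the property. Conversely, let $R$ have it. In the test leagues used to prove Theorem \ref{efficient}, $T\theta $ maximizes $V(t)-\sum_{i}t_{i}$. Thus, (\ref{support}) holds with $w_{\eta }=1$. That inequality is the only consequence of market efficiency used in the proof. Hence, $R=P^{M}$ with $M^{\prime }=1$, which is $CD$.
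\end{proof}

\section{Conclusion}

We have added a market for talent to the broadcasting problem and asked which impartial rules, additive or not, respect the invariance principle. Under the assumptions of Theorems \ref{general}, \ref{concave}$(2)$ and \ref{contest}, the only neutral reform is to tax all games at a common rate and pay the proceeds of each game to the teams that do not play it. From a proper linear rule, each regular reform that creates new equilibria in concave leagues can move competitive balance either way. We have also found all the impartial rules that make the market efficient. With unbounded audiences they are additive, which gives an economic justification for the axiom on which most of the literature relies.

Our results concern guarantees over whole classes of leagues, and a league that knows how its audiences depend on talent may have more options. They do not cover win-maximizing teams, teams that expect their signings to reduce their rivals' talent, or audiences that depend on the talent of bystanders. Finally, when $n\geq 5$ and the regular status quo is neither linear nor venue-sensitive, we have bounded the dimension of its neutral reforms in concave leagues, but we have not listed them.

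\end{document}
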